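# Initial limit Datalog: a short proof of decidability via the term model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Cathcart Burn, Ong, Ramsay and Wagner that satisfiability is decidable for *initial limit Datalog*, a class of higher-order constrained Horn clauses. The hypotheses are theirs: the background structure is preordered, its first-order theory is decidable, and its upward closed sets are definable. The original proof builds candidate models one type order at a time and relies on a separate completeness theorem for higher-order resolution. We need neither. We identify two ground terms when they provably hold of the same arguments. One logical relation shows both that this is a congruence and that irrefutable clauses have a standard model. The quotient has a finite description, so a witness of satisfiability can be found by exhaustive search.

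## I. Introduction

Constrained Horn clauses combine recursive definitions of predicates with constraints from a background theory. Their satisfiability problem is undecidable already over linear integer arithmetic. Kaminski et al. [1] recovered decidability by the *limit* restriction, which amounts to giving each predicate at most one numeric argument and making it monotone in that argument.

Cathcart Burn, Ong, Ramsay and Wagner [2] carried this restriction over to *higher-order* constrained Horn clauses (HoCHC) [3], where predicates may be passed as arguments. They showed that it no longer suffices there, and added a condition on types. A predicate of *initial* type has at most one argument from the background domain $W$, and each earlier argument has lower order than the function of $W$ that remains.

Their main theorem [2, Thm. IV.3] says that satisfiability is decidable for the resulting class, *initial limit Datalog*. It holds over every preordered structure $W$ that has a decidable first-order theory and in which all upward closed sets are definable.

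**Example I.1** (Thresholds). Take $W=\mathbb Z$ with linear arithmetic, and the predicates

$$\mathrm{Geq}:W\to o,\qquad \mathrm{At}:W\to(W\to o)\to o,\qquad \mathrm{Use}:((W\to o)\to o)\to o.$$

The following is an initial limit Datalog problem. The right-hand column imposes the limit restriction.

$$
\begin{aligned}
\mathrm{Geq}\,x&\leftarrow x\ge 5 &\qquad \mathrm{Geq}\,x&\leftarrow y\le x\wedge \mathrm{Geq}\,y\\
\mathrm{At}\,x\,f&\leftarrow f\,x & \mathrm{At}\,x\,f&\leftarrow y\le x\wedge\mathrm{At}\,y\,f\\
\mathrm{Use}\,h&\leftarrow h\,\mathrm{Geq}\\
\mathit{false}&\leftarrow x<5\wedge\mathrm{Use}\,(\mathrm{At}\,x)
\end{aligned}
$$

Infinitely many terms $\mathrm{At}\,w$ can be passed to $\mathrm{Use}$, but they show only two behaviours, according to whether $w\ge5$.

### Contributions

We reprove the theorem at full strength (Thm. IV.2), removing the two heaviest parts of the original proof.

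*(i) No construction by orders.* The witnesses of satisfiability in [2] are *entwined structures*. These are towers of models in which the domains at each order depend on the predicates chosen at lower orders. One has to show that the towers are well defined, that they can be enumerated, and that any standard model can be rebuilt as one. We replace them by a single quotient of the ground terms, defined at all types at once.

*(ii) No imported completeness theorem.* The original proof uses the completeness of higher-order resolution [4], which rests on a fixed-point theory for non-monotone operators and a standardisation argument. We obtain the completeness that we need in a few lines, from the same logical relation that justifies the quotient (Lem. III.2). No step of our proof depends on a cited result.

### The quotient of the term model

The term model is set aside in [2] because predicates over infinitely many terms have uncountably many interpretations. However, it is enough that *one* interpretation, the least, has a finite description.

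Call two ground terms equivalent if they provably hold of the same arguments. We establish three properties.

- **(P1)** The equivalence is a congruence. This uses only the Horn format.
- **(P2)** It has finitely many classes at each relevant relational type. This uses initiality.
- **(P3)** Application of a class to an element of $W$ is first-order definable. This uses the limit restriction.

The quotient is therefore described by finite tables and finitely many background formulas. The algorithm searches in parallel for a model described in this way and for a refutation.

*Outline.* Sec. II fixes the language and defines derivations. Sec. III proves (P1) and completeness. Sec. IV proves (P2), (P3) and the theorem. Sec. V gives examples, and Sec. VI discusses the sources of the ideas. Two routine effectiveness checks are in the appendices.

## II. Technical preliminaries

### A. Relational higher-order logic

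**Assumption 1.** Fix a nonempty set $W$ and a structure $\mathcal A_W$ on it, over an effectively given first-order signature $\Sigma_W$, whose first-order theory is decidable. Fix also a nonempty finite set $S$. The *background structure* $\mathcal A$ consists of $\mathcal A_W$ and of $S$ with equality and a constant for each element.

The theory of $\mathcal A$ is decidable too, since quantifiers over $S$ can be expanded. We call the elements of $W$ and $S$ *individuals*.

*1) Syntax.* *Types* $\tau$ and *relational types* $\rho$ are given by

$$\tau::=W\mid S\mid\rho,\qquad\qquad \rho::=o\mid\tau\to\rho .$$

The types $W$, $S$ and $o$ have order $0$, and

$$\operatorname{order}(\tau\to\rho)=\max(\operatorname{order}(\tau)+1,\ \operatorname{order}(\rho)).$$

(This is the usual notion, and the one used in the examples and proofs of [2]. The formula printed in Sec. II-A of that paper counts arguments instead.)

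A *foreground signature* $\Sigma_{\rm fg}$ is a finite set of symbols of relational type. *Terms* are built by well-typed application from these symbols, typed variables, and individuals used as constants. A term of type $o$ is an *atom*, and a term without variables is *ground*. Every application has relational type, so the ground terms of type $W$ or $S$ are just the individuals. We write $M\,\overline N$ for $M\,N_1\cdots N_k$, where $k\ge0$.

We always work with finitely many clauses. Let $\mathcal T$ be the finite set obtained from $W$, $S$, $o$, the types of the symbols and the types of the variables in the clauses, by closing under passage from $\tau\to\rho$ to $\tau$ and $\rho$. All types below belong to $\mathcal T$.

*2) Semantics.*

**Definition II.1.** An (applicative) *structure* $\mathcal D$ consists of:

- a nonempty set $D_\tau$ for each $\tau\in\mathcal T$, with $D_W=W$ and $D_S=S$;
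- application maps $\cdot:D_{\tau\to\rho}\times D_\tau\to D_\rho$;
- an element $X^{\mathcal D}\in D_\rho$ for each symbol $X:\rho$;
- a subset of $D_o$, whose members are called *true*.

It is *standard* if $D_o=\{0,1\}$ with only $1$ true, each $D_{\tau\to\rho}$ is the set of all functions from $D_\tau$ to $D_\rho$, and $\cdot$ is function application.

A *valuation* $\alpha$ assigns an element of $D_\tau$ to each variable of type $\tau$. The value $\mathcal D[\![M]\!](\alpha)$ of a term is computed with the application maps, each individual denoting itself. We omit $\alpha$ when $M$ is ground.

### B. Higher-order constrained Horn clauses

**Definition II.2.** A *HoCHC* is a formula

$$H\leftarrow\varphi\wedge A_1\wedge\dots\wedge A_n .$$

The *constraint* $\varphi$ is a conjunction of first-order atomic formulas of $\mathcal A$. The $A_i$ are atoms built from foreground symbols and variables. The *head* $H$ is either $\mathit{false}$, giving a *goal clause*, or an atom $X\,\overline x$ with $X$ a foreground symbol and $\overline x$ distinct variables, giving a *definite clause*.

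A structure *satisfies* a clause if every valuation that makes the body true makes the head true. Constraints are evaluated in $\mathcal A$, and $\mathit{false}$ is never true. A *model* of a set of clauses satisfies all of them. The set is *satisfiable* if it has a standard model.

From now on $\Gamma$ is a finite set of HoCHCs over $\Sigma_{\rm fg}$. We obtain $\Gamma^+$ by adding, for each relational $\rho\in\mathcal T$, a fresh symbol $\top_\rho:\rho$ and the clause with head $\top_\rho\,\overline x$ and empty body. A standard model of $\Gamma$ extends to $\Gamma^+$ by making the new symbols constantly $1$, so the two sets are equisatisfiable. Terms and structures are henceforth over the enlarged signature.

### C. Derivations

A *ground substitution* $\theta$ sends variables to ground terms of the same type. A *derivation* is a finite list $C_1\theta_1,\dots,C_m\theta_m$, with $C_i\in\Gamma^+$ and $\theta_i$ ground, such that:

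- **(D1)** each foreground atom in the body of an entry is the head of an earlier entry;
- **(D2)** the constraint of each entry is true in $\mathcal A$.

We write $\vdash H$, and call $H$ *derivable*, if $H$ is the head of an entry in some derivation. Derivations can be concatenated. Hence a ground instance of a clause has a derivable head whenever its constraint is true and its body atoms are derivable.

**Lemma II.3** (Soundness). *Every derivable atom is true in every model of the definite clauses of $\Gamma^+$. If $\Gamma^+$ has a model, standard or not, then $\nvdash\mathit{false}$.*

*Proof.* In any structure $\mathcal D$, the value of $M\theta$ is that of $M$ under the valuation $x\mapsto\mathcal D[\![\theta(x)]\!]$. So if $\mathcal D$ satisfies a clause, it satisfies its ground instances. Both claims follow by induction along a derivation. ∎

**Lemma II.4.** *Given $\Gamma$, it is semi-decidable whether $\vdash\mathit{false}$.*

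One searches through derivations with unknowns in place of the individuals; see App. A.

## III. The term model

This section applies to any finite set $\Gamma$ of HoCHCs.

**Definition III.1.** For ground terms $M,M'$ of type $\tau_1\to\dots\to\tau_k\to o$, write $M\sqsubseteq M'$ if

$$\vdash M\,\overline L\quad\text{implies}\quad\vdash M'\,\overline L\qquad\text{for all ground }L_1:\tau_1,\ \dots,\ L_k:\tau_k .$$

On individuals, $\sqsubseteq$ is equality. Write $M\approx M'$ if $M\sqsubseteq M'$ and $M'\sqsubseteq M$, and let $[M]$ be the $\approx$-class of $M$.

**Lemma III.2** (Completeness and congruence).

*(i) If $\nvdash\mathit{false}$, then $\Gamma$ is satisfiable.*

*(ii) If $M\sqsubseteq M'$ at type $\tau\to\rho$ and $N\sqsubseteq N'$ at type $\tau$, then $M\,N\sqsubseteq M'\,N'$. In particular, application respects $\approx$.*

*Proof.* We define a relation $\lhd$ between elements of the standard domains and ground terms of the same type, by induction on the type. On individuals it is equality. At a type $\tau_1\to\dots\to\tau_k\to o$ with $k\geq 0$, reading $\overline g\lhd\overline N$ componentwise, put

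$$f\lhd M\quad\iff\quad \vdash M\,\overline N\ \text{ whenever }\ \overline g\lhd\overline N\text{ and }f\,\overline g=1 .$$

In particular, $1\lhd A$ means $\vdash A$. Three facts are immediate from the definition.

- (a) If $f\lhd M$ and $g\lhd N$, then $f\,g\lhd M\,N$.
- (b) Every $g$ has some $N$ with $g\lhd N$. Take $g$ itself if it is an individual, and $\top_\rho$ otherwise.
- (c) If $f\lhd M$ and $M\sqsubseteq M'$, then $f\lhd M'$.

Define a standard structure $\mathcal B$ by setting, for each symbol $X$,

$$X^{\mathcal B}\,\overline g=1\quad\iff\quad\vdash X\,\overline N\ \text{ for all }\overline N\text{ with }\overline g\lhd\overline N .$$

Then $X^{\mathcal B}\lhd X$. Write $\alpha\lhd\theta$ if $\alpha(x)\lhd\theta(x)$ for every variable $x$. By (a) and induction on $M$,

$$\alpha\lhd\theta\quad\text{implies}\quad\mathcal B[\![M]\!](\alpha)\lhd M\theta. \tag{1}$$

In particular, $\mathcal B[\![M]\!]\lhd M$ for ground $M$.

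(i) Suppose that $\alpha$ makes the body of a clause $H\leftarrow\varphi\wedge A_1\wedge\dots\wedge A_n$ of $\Gamma^+$ true in $\mathcal B$. Take any $\theta$ with $\alpha\lhd\theta$. The two agree on variables of types $W$ and $S$, so $\varphi\theta$ is true. By (1), each $A_i\theta$ is derivable. Therefore

$$\vdash H\theta\quad\text{for every }\theta\text{ with }\alpha\lhd\theta. \tag{2}$$

Suppose $H=X\,\overline x$, and let $\alpha(\overline x)\lhd\overline N$. Because the variables $\overline x$ are distinct, we may put $\theta(\overline x)=\overline N$ and use (b) on the other variables to obtain $\alpha\lhd\theta$. Then $\vdash X\,\overline N$ by (2). As $\overline N$ was arbitrary, $X^{\mathcal B}\,\alpha(\overline x)=1$. So $\mathcal B$ satisfies all the definite clauses, whether or not $\mathit{false}$ is derivable.

If $H=\mathit{false}$, then (b) and (2) give $\vdash\mathit{false}$. Hence, when $\nvdash\mathit{false}$, the structure $\mathcal B$ also satisfies the goal clauses.

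(ii) Suppose $\vdash M\,N\,\overline L$. Since $\mathcal B$ satisfies the definite clauses, Lem. II.3 gives $\mathcal B[\![M\,N\,\overline L]\!]=1$. By (1) and (c),

$$\mathcal B[\![M]\!]\lhd M',\qquad\mathcal B[\![N]\!]\lhd N',\qquad\mathcal B[\![L_i]\!]\lhd L_i .$$

Repeated use of (a) gives $1\lhd M'\,N'\,\overline L$, that is, $\vdash M'\,N'\,\overline L$. ∎

By part (ii) we may form the *quotient term structure* $\mathcal Q$. Its domain $Q_\tau$ is the set of classes of ground terms of type $\tau$, with each individual identified with its singleton class. We put

$$[M]\cdot[N]=[M\,N],\qquad X^{\mathcal Q}=[X],\qquad [A]\text{ is true iff }\vdash A .$$

**Corollary III.3.** *If $\nvdash\mathit{false}$, then $\mathcal Q$ is a model of $\Gamma^+$.*

*Proof.* Every valuation has the form $x\mapsto[\theta(x)]$ for a ground substitution $\theta$, and gives a term $M$ the value $[M\theta]$. If it makes the body of a clause with head $H$ true, then $\vdash H\theta$. So $H$ is not $\mathit{false}$, and the valuation makes $H$ true. ∎

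## IV. Initial limit Datalog

We now impose the remaining hypotheses of [2] and show that $\mathcal Q$ has a finite description.

**Assumption 2.** The signature $\Sigma_W$ contains a symbol $\le$, interpreted as a preorder on $W$. Every *upset*, meaning a subset of $W$ that is upward closed under $\le$, is defined by some $\Sigma_W$-formula.

**Definition IV.1** ([2]). A relational type $\tau_1\to\dots\to\tau_k\to o$ is *initial* if:

- **(O1)** $\tau_j=W$ for at most one $j$;
- **(O2)** for such a $j$, every $\tau_i$ with $i<j$ has smaller order than $\tau_j\to\dots\to\tau_k\to o$;
- **(O3)** every relational $\tau_i$ is initial.

A finite set $\Gamma$ of HoCHCs is an *initial limit Datalog problem* if every $X\in\Sigma_{\rm fg}$ has initial type and, whenever $X$ has an argument of type $W$, the set $\Gamma$ contains the *limit clause*

$$X\,\overline z\,x\,\overline{z}'\leftarrow y\le x\wedge X\,\overline z\,y\,\overline{z}' .$$

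**Theorem IV.2** (Decidability [2]). *Under Assumptions 1 and 2, satisfiability of initial limit Datalog problems is decidable.*

For the rest of this section, $\Gamma$ is such a problem. The variables in $\Gamma$, and hence the added symbols $\top_\rho$, need not have initial types. Our witnesses of satisfiability are the following.

**Definition IV.3.** A structure $\mathcal D$ is *tabular* if:

1. $D_\rho$ is finite for every relational $\rho\in\mathcal T$;
2. for all $e\in D_{W\to\rho}$ and $d\in D_\rho$, the set $\{w\in W\mid e\cdot w=d\}$ is defined by a $\Sigma_W$-formula $\psi_{e,d}(x)$.

The next two lemmas show that $\mathcal Q$ is tabular. A term whose next argument is not in $W$ is counted by its results on that argument. A term whose next argument is in $W$ is counted by the arguments it has already received.

**Lemma IV.4.** *$Q_\sigma$ is finite for every $\sigma\in\mathcal T$ other than $W$.*

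*Proof.* We use induction on the order of $\sigma$ and, within an order, on its length. Clearly $Q_S=S$ is finite and $|Q_o|\le2$.

Let $\sigma=\tau\to\rho$ with $\tau\ne W$. By induction, $Q_\tau$ and $Q_\rho$ are finite. If $M\,N\approx M'\,N$ for all ground $N$, then $M\approx M'$ by Def. III.1. So $[M]$ is determined by the function $[N]\mapsto[M\,N]$ from $Q_\tau$ to $Q_\rho$, and there are finitely many such functions.

Let $\sigma=W\to\rho$. A ground term of this type is $X\,N_1\cdots N_k$ for some symbol $X:\tau_1\to\dots\to\tau_k\to\sigma$. All those headed by a $\top$ symbol lie in one class. For $X\in\Sigma_{\rm fg}$, conditions (O1) and (O2) say that each $\tau_i$ differs from $W$ and has smaller order than $\sigma$, so each $Q_{\tau_i}$ is finite. By Lem. III.2(ii), the class of the term is determined by $X,[N_1],\dots,[N_k]$. This leaves finitely many possibilities. ∎

**Lemma IV.5.** *For ground terms $M:W\to\rho$ and $N:\rho$, the set $\{w\in W\mid M\,w\approx N\}$ is defined by a $\Sigma_W$-formula.*

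*Proof.* If $v\le w$, then $M\,v\sqsubseteq M\,w$. This is trivial when $M$ is headed by a $\top$ symbol. Otherwise the limit clause of the head symbol of $M$ derives $M\,w\,\overline L$ from $M\,v\,\overline L$. Hence

$$\{w\mid M\,w\approx N\}=\{w\mid N\sqsubseteq M\,w\}\setminus\{w\mid M\,w\not\sqsubseteq N\}$$

is a difference of two upsets. Both are definable by Assumption 2. ∎

**Lemma IV.6.** *Given $\Gamma$, it is semi-decidable whether $\Gamma^+$ has a tabular model.*

Tabular structures have finite descriptions, and each description turns a clause into a first-order sentence about $\mathcal A_W$. The translation is in App. B.

*Proof of Thm. IV.2.* The following are equivalent:

1. $\Gamma$ is satisfiable;
2. $\nvdash\mathit{false}$;
3. $\Gamma^+$ has a tabular model.

Indeed, each of 1 and 3 implies 2 by Lem. II.3. Statement 2 implies 1 by Lem. III.2(i). It also implies 3, because $\mathcal Q$ is then a model by Cor. III.3 and is tabular by Lems. IV.4 and IV.5.

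Run the procedures of Lems. II.4 and IV.6 in parallel. Exactly one succeeds, and $\Gamma$ is satisfiable precisely when it is the second. ∎

*Remark IV.7.* The algorithm uses only the existence of $\mathcal Q$ and never computes $\approx$. The downward version of the theorem, with $x\le y$ in the limit clauses, has the same proof. The two sets in Lem. IV.5 are then complements of upsets, so they are again definable.

## V. Examples

### A. A tabular model

Return to Ex. I.1 and write $\nu=(W\to o)\to o$. The only ground terms of type $W\to o$ are $\mathrm{Geq}$ and $\top_{W\to o}$. The atom $\mathrm{At}\,w\,\top_{W\to o}$ is always derivable, and $\mathrm{At}\,w\,\mathrm{Geq}$ is derivable exactly when $w\ge5$. So $Q_\nu$ has two elements, $t=[\top_\nu]$ and $u=[\mathrm{At}\,0]$, and we may take

$$\psi_{[\mathrm{At}],t}(x):=(x\ge5),\qquad\psi_{[\mathrm{At}],u}(x):=(x<5).$$

The element $[\mathrm{Use}]\cdot t$ is true and $[\mathrm{Use}]\cdot u$ is not. The goal clause therefore reduces to the true sentence $\forall x.\,\neg(x<5\wedge x\ge5)$.

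### B. A non-initial type

Add a symbol $\mathrm{Next}:(W\to o)\to W\to o$, its limit clause, and the clause

$$\mathrm{Next}\,f\,x\leftarrow y<x\wedge f\,y .$$

Its type violates (O2). The term obtained by applying $\mathrm{Next}$ to $\mathrm{Geq}$ $k$ times provably holds of exactly the integers $w\ge5+k$. Thus $Q_{W\to o}$ is infinite, and Lem. IV.4 fails.

## VI. Related work and further directions

*The original proof.* The theorem is due to Cathcart Burn et al. [2], whose proof is the only earlier one we know. We keep its plan of two parallel searches and its reduction of model checking to the background theory. We also keep the insight behind (O2), that a partial application awaiting its $W$-argument has captured only arguments of lower order. In [2] this insight governs the construction of the models. Here it is used once, to count the classes of a structure that is already defined. A similar pair of searches decides coverability for effective well behaved transition systems [5].

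*Extensionality of higher-order logic programs.* The role of distinct head variables goes back to Wadge [6]. Ground instantiation, and the extensional collapse of its least model, are due to Bezem [7], [8]. Lem. III.2(ii) is a version with constraints of a monotonicity property known in that setting; see Charalambidis, Rondogiannis and Symeonidou [9, Def. 18 and Thm. 2]. They also relate ground terms to monotone functions by a logical relation [9, Def. 20]. What we add is that, for initial limit Datalog, the collapse is tabular and so can replace entwined structures.

*Completeness and logical relations.* Lem. III.2(i) is a ground, abstraction-free form of the completeness theorem of Ong and Wagner [4]. Top elements serve as witnesses for relational variables in both [2] and [4]. Our definition of $X^{\mathcal B}$ adapts the meet over related arguments by which [2] turns a standard model into an entwined one. We use it to go from ground terms to a standard model. Relations between semantics and syntax such as $\lhd$ are due to Plotkin, and deducing extensionality from them is a known technique for functional languages; see Pitts [10].

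*Future directions.* The proof of Lem. IV.4 gives a computable bound on the sizes of the finite domains. It gives no bound on the formulas $\psi_{e,d}$, because Assumption 2 is not quantitative. Such bounds for particular background theories would be a step towards the complexity question left open in [2].

*Conclusion.* Under Assumptions 1 and 2, decidability of initial limit Datalog follows from one quotient of the ground terms. The Horn format makes the quotient well defined, initiality makes its relational domains finite, and the limit clauses make its application maps definable.

## Appendix A. Supplementary material for Sec. II

*Proof of Lem. II.4.* Call a list $C_1\theta_1,\dots,C_m\theta_m$ with $C_i\in\Gamma^+$ a *scheme* if:

- the values of the $\theta_i$ are built from foreground symbols (including the $\top_\rho$) and variables of types $W$ and $S$;
- the list satisfies (D1) and has $\mathit{false}$ as a head.

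Schemes are finite syntactic objects and can be enumerated. For each one, Assumption 1 lets us decide whether its constraints have a common solution in $\mathcal A$.

Substituting such a solution into the scheme gives a derivation of $\mathit{false}$. Conversely, take a derivation of $\mathit{false}$ and replace each individual occurring in its substitutions by a variable of its own, consistently throughout. The result is a scheme, and the replaced individuals solve its constraints. So it suffices to search for a scheme with solvable constraints. ∎

## Appendix B. Supplementary material for Sec. IV

*Proof of Lem. IV.6.* A *description* lists the following finite data:

- a set $D_\rho=\{1,\dots,n_\rho\}$ with $n_\rho\ge1$ for each relational $\rho\in\mathcal T$;
- the true elements and the values of the symbols;
- the application table for each type $\tau\to\rho$ with $\tau\ne W$;
- the formulas $\psi_{e,d}(x)$ for each type $W\to\rho$.

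Enumerate all descriptions. Keep those in which, for each $e$, every element of $W$ satisfies $\psi_{e,d}$ for exactly one $d$. This condition is first-order, hence decidable. The descriptions kept present exactly the tabular structures, up to renaming the elements of the finite domains.

To check a clause, consider in turn the finitely many assignments to its variables of types other than $W$. Fix one. For each foreground subterm $M$ of type $\tau\ne W$ and each $d\in D_\tau$, we define a $\Sigma_W$-formula $\chi_{M,d}$ in the remaining variables, saying that $M$ has value $d$. For a symbol or a variable this is a known truth value. For applications, with $x$ of type $W$ and $N$ of any other type, put

$$\chi_{M x,\,d}:=\bigvee_e\big(\chi_{M,e}\wedge\psi_{e,d}(x)\big),\qquad\quad\chi_{M N,\,d}:=\bigvee_{e\cdot e'=d}\big(\chi_{M,e}\wedge\chi_{N,e'}\big).$$

Replace each foreground atom $A$ of the clause by $\bigvee_{d\text{ true}}\chi_{A,d}$, evaluate the constraints over $S$, and quantify the remaining variables universally. The structure satisfies the clause exactly when all the resulting sentences hold in $\mathcal A_W$, which is decidable by Assumption 1. The search stops when a description passes this test for every clause of $\Gamma^+$. ∎
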